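# EVERY LARGE GRAPH IS WITHIN εn² EDGE CHANGES OF ONE THAT DEFEATS KERNIGHAN-LIN WITH RANDOM RESTARTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Kernighan-Lin algorithm for graph bisectioning is normally run from many random starting bisections. Saab and Rao showed that on graphs of density at least $\gamma>1/2$ its output costs at most $\gamma/(2\gamma-1)$ times the optimum. Their proof uses only the fact that no single exchange improves the output. We show that, in the worst case, neither the deep search of the algorithm nor $e^{o(n)}$ random restarts improve this guarantee. This follows from a statement about all graphs. For each fixed $\epsilon>0$, every graph on a large even number $n$ of vertices can be changed in at most $\epsilon n^2$ edges so that, with probability $1-e^{-\Omega(n)}$ over the start, the algorithm never visits a bisection that beats the average bisection by more than $\epsilon n^2$. The graphs have unit edge weights, and ties are broken by an order that does not depend on the graph. Hence the worst-case ratio with $e^{o(n)}$ random restarts tends to $\gamma/(2\gamma-1)$ for $1/2<\gamma<1$, and is unbounded for $\gamma\le 1/2$.

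## 1. Preliminaries

Let $G(V,E)$ be an undirected graph on an even number $n$ of vertices, with $W$ edges of unit weight. Its *density* is $2W/(n(n-1))$. A *bisection* divides $V$ into two sets of equal size, and its *cost* is the number of edges between them. A bisection is *1-optimal* if no exchange of two vertices lowers its cost. The average cost of a bisection is

$$UB(G)=\frac{nW}{2(n-1)}. \tag{1.1}$$

**The Kernighan-Lin algorithm (KL) :** The algorithm of [1] works in *passes* of $n/2$ steps each. At the beginning of a pass all vertices are *unlocked*. A step considers the pairs of unlocked vertices on opposite sides and selects one whose exchange gives the lowest cost, even if that cost exceeds the current one. The two vertices are exchanged and *locked*. The next pass begins at a cheapest bisection visited in the present pass. The algorithm stops when a pass brings no improvement.

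Ties between pairs are broken by a linear order on the pairs. The order may change from step to step and may be random, but it is independent of the graph and of the start. This covers both lexicographic and uniformly random tie-breaking. A *random start* is a uniformly distributed bisection.

**Earlier work :** Saab and Rao [2, Theorems 4.1 and 5.1] proved that a 1-optimal bisection costs at most $UB(G)$. They deduced that if the density is at least $\gamma>1/2$, then its cost exceeds the optimum by a factor of at most

$$\frac{\gamma}{2\gamma-1}. \tag{1.2}$$

They named KL as an algorithm that has this guarantee.

There are reasons to expect more of KL. It searches well beyond single exchanges, and experiments indicate that it improves as the degrees grow [3]. Simple hill-climbing finds sufficiently pronounced planted bisections [4]. An additive error of $\epsilon n^2$ is achievable in polynomial time on every graph [5, 6], and for the maximum cut problem a randomized greedy method achieves it [7].

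The worst-case and smoothed theory of exchange heuristics has mainly concerned running time [8-10]. Instances built to trap local search have a long history; see [11] for the traveling salesman problem. A bad local optimum, however, says nothing about restarts unless almost every start is led to it. We know of no earlier lower bound on the cost found by KL with random restarts on dense graphs.

**Results :** Theorem 5.1 shows that, for fixed $\epsilon$ and large $n$, every graph is within $\epsilon n^2$ edge changes of a graph $G'$ on which KL from a random start stays above $UB(G')-\epsilon n^2$, except with exponentially small probability. The original graph may have a bisection as conspicuous as two disjoint cliques. Corollary 5.1 concludes that (1.2) is the exact asymptotic guarantee of KL with $e^{o(n)}$ random restarts.

**Representation and Notations :** A bisection is a vector $x\in\{\pm1\}^V$ with sum zero. We write $x(S)=\sum_{v\in S}x_v$. A vertex is *low* if $x_v=-1$ and *high* otherwise, so in each step one vertex *rises* and one *falls*. Time $t$ in a pass is the moment after $t$ steps.

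Let $A=(a_{uv})$ have zero diagonal, with $a_{uv}=1$ for edges and $a_{uv}=-1$ for non-edges. Put $\Phi(x)=x^TAx$, and call $h_v=(Ax)_v$ the *field* at $v$. For a bisection,

$$cost(x)=\frac W2+\frac{n-\Phi(x)}8 . \tag{1.3}$$

If $u$ rises and $v$ falls, then $\Phi$ grows by four times the *score*

$$h_u-h_v-2a_{uv}. \tag{1.4}$$

KL therefore selects a pair of greatest score. It follows that, for all unlocked low $u'$ and unlocked high $v'$,

$$h_u\ge h_{u'}-4,\qquad h_v\le h_{v'}+4 . \tag{1.5}$$

Negating every bisection of a pass gives another sequence of steps of greatest score. We call this *reflecting* the pass.

Section 2 constructs $G'$, apart from a choice of labels. Section 3 chooses the labels. Section 4 follows KL through a single pass. Section 5 treats the whole run and derives the approximation ratio.

## 2. The Construction

Most of the graph will be divided into clusters. A bisection can be much better than average only if it splits some clusters unevenly. We rewire a small *control set* $Z$ so that, whenever an uneven split begins to form, KL prefers to move vertices of $Z$. Once enough of them have moved, $Z$ settles into a prescribed position. From there it forces almost every exchange to take place inside a cluster.

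Fix $0<\epsilon<1$ and put $\kappa=\epsilon/5$. Let $Z$ be any set of $\zeta=2\lceil\kappa n/2\rceil$ vertices, and let $B=V-Z$.

A pair of disjoint vertex sets is *$\rho$-regular* if any two subsets, containing at least a fraction $\rho$ of the respective sets, have edge density within $\rho$ of that of the pair. We use the regular approximation lemma [12, 13]; see also [14].

**Lemma 2.1 :** For every $\kappa>0$, $k_0$, and function $\rho:\mathbf N\to(0,1)$, there is a $K$ with the following property. Every graph on a sufficiently large number $n$ of vertices can be changed in at most $\kappa n^2$ edges so that it has a partition into $k$ parts, $k_0\le k\le K$, whose sizes differ by at most one and all of whose pairs are $\rho(k)$-regular.

**Lemma 2.2 :** For every function $\delta:\mathbf N\to(0,1)$ there is a $K$ such that, for large $n$, at most $3\kappa n^2$ edge changes inside $B$ achieve the following. The set $B$ is partitioned into *clusters* $P_1,\dots,P_k$, whose sizes differ by at most one, with $100/\kappa\le k\le K$. There are numbers $b_{ij}=b_{ji}$ with

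$$b_{jj}=-1,\qquad |b_{ij}|\le1-\kappa\quad(i\ne j),$$

such that the matrix $R_{uv}=a_{uv}-b_{ij}$, where $u\in P_i$ and $v\in P_j$, has spectral norm at most $\delta(k)^2n$.

**Proof :** Apply Lemma 2.1 to $B$ with $\rho=\delta^8/100$, and let $d_{ij}$ be the densities of the pairs. Delete the edges inside clusters, of which there are at most $n^2/k$. Then, independently for each pair of vertices in different clusters, with probability $\kappa$ redraw its adjacency by a fair coin. Put $b_{ij}=(1-\kappa)(2d_{ij}-1)$ for $i\neq j$.

By Hoeffding's inequality [15] and a union bound, some outcome redraws at most $\kappa n^2$ pairs and satisfies

$$\Big|\sum_{u\in S,\,v\in S'}R_{uv}\Big|\le3\rho n^2\qquad\forall S,S'\subseteq B.$$

Hence $|p^TRq|\le48\rho n^2$ for all vectors $p,q$ with entries in $[-2,2]$. The entries of $R$ lie in this interval, so $\|R\|^4\le Tr(R^4)\le96\rho n^4$. □

From now on $\delta=\delta(k)$. **Constants in $O(\cdot)$ depend only on $\kappa$ and $k$.** We shall finitely often require $\delta$ to be small in terms of $\kappa$ and $k$. Lemma 2.2 permits this, because the function $\delta$ is arbitrary. The number $n$ is always large in terms of all these parameters.

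Each $v\in B$ will receive a *label* $y_v=\pm1$. Let $P_j^+$ and $P_j^-$ be the parts of $P_j$ with the two labels. Put $w=\lfloor\kappa n/(100\cdot4^k)\rfloor$.

**Definition 2.1 :** A *pattern* is one of the $2^k$ unions of clusters or one of the $k$ sets $P_j^+$. We regard these as $2^k+k$ distinct names. Divide $Z$, independently of the labels on $B$, into *classes* $Z(S,\ell)$, one for each pattern $S$ and sign $\ell$. Each class has $w$ vertices, except that

$$|Z(P_j^+,+)|=(2j+1)w,\qquad |Z(P_j,-)|=(j+1)w,\qquad |Z(\emptyset,-)|=\Big(1+\frac{k(k+1)}2\Big)w,$$

and that the two *core* classes $Z(B,+)$ and $Z(B,-)$ share all remaining vertices equally. A vertex $z\in Z(S,\ell)$ has label $y_z=\ell$. Its neighbors are exactly the vertices of $S$ and the other vertices of $Z$ with label $\ell$. The resulting graph is $G'$.

The graph $G'$ differs from $G$ in at most $3\kappa n^2+\zeta n\le\epsilon n^2$ edges. Each label occurs on half of $Z$. At most $4^kw\le\zeta/100$ vertices of $Z$ lie outside the core.

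For $x\in\{\pm1\}^V$, $v\in B$, and $z\in Z(S,\ell)$, define

$$H=\sum_{u\in Z}y_ux_u,\qquad g_v=\sum_{u\in Z}a_{vu}x_u,\qquad \phi_z=2x(S)-x(B),\qquad m=\sum_{j=1}^k|x(P_j)|.$$

Thus $m$ measures how unevenly the clusters are split. The fields are

$$h_z=y_zH+\phi_z-x_z\qquad(z\in Z), \tag{2.1a}$$

$$h_v=g_v+\sum_{i}b_{ji}\,x(P_i)+(Rx)_v\qquad(v\in P_j), \tag{2.1b}$$

where $R$ acts on the coordinates in $B$. The quantity $g_v$ is constant on each of $P_j^+$ and $P_j^-$. With $Y_j=Z(P_j^+,+)\cup Z(P_j^+,-)$, we have

$$g_v-g_{v'}=2x(Y_j)\qquad(v\in P_j^+,\ v'\in P_j^-). \tag{2.2}$$

A vertex $v$ is *misplaced* if $x_v\ne y_v$. The class sizes were chosen so that, when no vertex of $Z$ is misplaced, $g_v$ equals

$$f_v=2jw\,y_v\qquad(v\in P_j). \tag{2.3}$$

Note that $2w\le|f_v|\le\zeta/100$. Put $F(x)=\sum_{v\in B}f_vx_v$.

A greedy rule seeks out vertices with unusual fields. The next lemma shows that a pass can find only a few of them.

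**Lemma 2.3 :** In any pass, all but at most $\delta n$ vertices of $B$ satisfy $|(Rx)_v|\le9\delta n$ at all times.

**Proof :** Inspect the bisection at time $0$ and after every $\lceil\delta n\rceil$ steps. There are at most $1/\delta$ inspections. At each one, $\|Rx\|^2\le\delta^4n^3$, so at most $\delta^2n$ vertices have $|(Rx)_v|>\delta n$. A step changes $(Rx)_v$ by at most $8$. □

We call the vertices that satisfy this bound *ordinary* for the pass. Since a vertex moves only once in a pass, the other vertices of $B$ account for at most $\delta n$ moves.

**Lemma 2.4 :** Let $x\in\{\pm1\}^V$ have $m\le w/10$ and $H\ge0$, and let $d$ vertices of $Z$ be misplaced. Then $|\phi_z|\le\zeta/10$ for all $z\in Z$, and for some $\xi\in[1,5]$,

$$\big|\Phi(x)-(\zeta^2-\zeta)-2F(x)+\xi\zeta d\big|\le m^2+\delta^2n^2. \tag{2.4}$$

**Proof :** We have $|\phi_z|\le m+2\max_j|P_j|\le\zeta/10$. Pairs inside $Z$ contribute $H^2-\zeta$ to $\Phi$. Here $H=\zeta-2d$ and $d\le\zeta/2$, so $2\zeta d\le\zeta^2-H^2\le4\zeta d$. Pairs between $Z$ and $B$ contribute $2\sum_zx_z\phi_z$, which is within $0.4\zeta d$ of $2\sum_zy_z\phi_z=2F(x)$. By Lemma 2.2, pairs inside $B$ contribute at most $m^2+\delta^2n^2$ in absolute value. □

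## 3. The Choice of Labels

In the first pass, KL may follow the fine structure $R$ for a long time before $Z$ settles. We need the vertices that it locks in this period to carry both labels about equally often. Random labels will achieve this, although they themselves influence the pass.

At time $t$ of the first pass, let $M_j^\uparrow(t)$ and $M_j^\downarrow(t)$ be the sets of vertices of $P_j$ that have risen and fallen. Let $N(t)$ be the number of vertices of $Z$ that have moved. Put $s_j(t)=x(P_j^+)-x(P_j^-)$. Let $\omega_j(t)=1$ if $x(Y_j)\ge0$, and $\omega_j(t)=-1$ otherwise.

**Definition 3.1 :** A first pass with start $x^0$ is *typical* if

(1) $|x^0(S)|\le\delta n$ whenever $S$ is a class of $Z$ or one of the sets $P_j^\pm$, and

(2) for all $j$ and $t$,

$$|y(M_j^\uparrow(t))|+|y(M_j^\downarrow(t))|\le\frac12\sum_{i<t}\omega_j(i)\big(s_j(i+1)-s_j(i)\big)+4N(t)+4\delta n. \tag{3.1}$$

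**Lemma 3.1 :** The labels on $B$ can be chosen so that $|y(P_j)|\le\delta n$ for all $j$, and the first pass from a random start is typical with probability at least $1-e^{-\delta^2n/4}$.

**Proof :** Choose the labels independently and uniformly. To study condition (2), fix the start and the tie-breaking orders.

For an integer vector $\mu\in[-n,n]^k$, define the *$\mu$-pass* as follows. It is a KL pass, except that in the fields of the vertices of $Y_j$ the number $x(P_j^+)$ is replaced by $\mu_j+x(P_j^+)-x^0(P_j^+)$. The true pass is the $\mu$-pass with $\mu_j=x^0(P_j^+)$. For fixed $\mu$, the score of a pair is determined by the moves made so far, the labels of the moved vertices, and the labels of the pair itself.

Fix $\mu$, a cluster $P_j$, and a side. Let $X$ be the set of vertices of $P_j$ that start on this side, and condition on all labels outside $X$. Every candidate pair contains at most one vertex of $X$. The *favored* label at a given time is $\omega_j$ if $X$ is low, and $-\omega_j$ if $X$ is high.

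We reveal the labels in $X$ only as they are needed. For each candidate pair with an unrevealed label, guess the label that gives the pair the greater score, taking the favored label in case of equality. By (2.2), the guess is the favored label unless the partner lies in $Y_j$. Now take the best pair under these optimistic scores and the tie-breaking order.

* If it has no unrevealed label, it is the pair that the pass selects.
* Otherwise reveal the label. If the guess is right, which we call a *hit*, then again this is the selected pair.
* If the guess is wrong, which we call a *miss*, update the scores and repeat.

The revealed labels form a sequence of independent fair signs, and so does the sequence of hits and misses. By Hoeffding's inequality, all partial sums of both sequences are at most $\delta n$ in absolute value, except with probability $4ne^{-\delta^2n/2}$.

Assume these bounds. At time $t$, let $M$ be the set of moved vertices of $X$, and let $p$ be the number of revealed vertices that have not moved. Every vertex of $M$ has been revealed, so

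$$|y(M)|\le p+\delta n.$$

Let $\Delta$ be the number of moves in $X$ made with the label favored at the time, minus the number of other moves in $X$. Every hit is moved at once, and all but at most $N(t)$ hits have the favored label. Exactly $\text{misses}-p$ further vertices have moved. Therefore

$$\Delta\ge(\text{hits}-2N(t))-(\text{misses}-p)\ge p-2N(t)-\delta n,$$

and so $|y(M)|\le\Delta+2N(t)+2\delta n$.

A rise of $v\in P_j$ changes $s_j$ by $2y_v$, and a fall changes it by $-2y_v$. Hence the values of $\Delta$ for the two sides add up to the first term on the right of (3.1). A union bound over $\mu$, $j$, and the side shows that (2) fails with probability at most $8kn(2n+1)^ke^{-\delta^2n/2}$.

For any labels, (1) fails with probability $O(e^{-\delta^2n/2})$, by Hoeffding's inequality for sampling without replacement. Finally, at least half of all labelings satisfy $|y(P_j)|\le\delta n$ for every $j$. Averaging over these labelings proves the lemma. □

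We fix such labels. The analysis of a run with a typical first pass involves no further probability.

## 4. The Course of a Pass

**Lemma 4.1 :** After a possible reflection, a typical first pass has times $\tau<T$ with the following properties.

(1) $N(\tau)\le\sqrt\delta\,n+2$, and up to time $\tau$ every class of $Z$ has unlocked vertices on both sides.

(2) Up to time $T$, $|x(P_j^\pm)|=O(\delta n)$ for all $j$.

(3) Between times $\tau$ and $T$, only $O(\delta n)$ vertices of $B$ move.

(4) At time $T$, only $O(\delta n)$ vertices of $Z$ are misplaced.

**Proof :** Let $\tau$ be the first time at which $N\ge\sqrt\delta\,n$. Every class starts with at least $w/3$ vertices on each side, so (1) holds.

Before time $\tau$, a selected vertex of $Z$ could have been replaced by one with the same pattern and the opposite label. If just one vertex of $Z$ is selected, its label enters the score only through the term $y_uH$ or $-y_vH$. If two are selected, their labels enter only through

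$$(y_u-y_v)H-2y_uy_v.$$

In either case, including when $H=0$, maximality of the score implies that each moved vertex of $Z$ increases $|H|$ by $2$, without reversing the sign of $H$. Reflect the pass, if necessary, so that $H\ge0$ up to time $\tau$. Then every move in $Z$ up to this time is a *correction*, that is, a move of a misplaced vertex.

Let $T$ be the first time at which one of the sides has no misplaced vertex of $Z$, or at which

$$|x(P_j^\pm)|\le\delta^{3/4}n\quad\forall j \tag{4.1}$$

fails. If neither occurs, let $T$ be the end of the pass. Before time $T$, all the terms $\phi_z$ and $\sum_ib_{ji}x(P_i)$ in (2.1) are at most $\sqrt\delta\,n/20$ in absolute value.

At time $\tau$ we have $H\ge2\sqrt\delta\,n$. By (1.5), (2.1a), and induction, the moves in $Z$ between $\tau$ and $T$ are also corrections. In particular, up to time $T$ every misplaced vertex of $Z$ is unlocked. Since the pass eventually locks every vertex, one of the two events defining $T$ does occur.

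Let $N^\uparrow$ and $N^\downarrow$ count the rising and the falling corrections. Because $x(Z)=-x(B)$,

$$N^\uparrow-N^\downarrow=\tfrac12\big(x^0(B)-x(B)\big). \tag{4.2}$$

For $v\in B$ put

$$U_v=H-g_v,\qquad U'_v=H+g_v.$$

Both are $O(\delta n)$ at the start, and neither decreases up to time $T$. Indeed, $U_v$ grows by $4$ when a non-neighbor of $v$ in $Z$ rises or a neighbor of $v$ in $Z$ falls. Every other correction adds $4$ to $U'_v$. Comparing $v$ with a misplaced vertex of $Z$ in (1.5) shows that, before time $T$,

$$\text{an ordinary }v\text{ can rise only if }U_v\le\tfrac14\sqrt\delta\,n,\text{ and fall only if }U'_v\le\tfrac14\sqrt\delta\,n. \tag{4.3}$$

*The clusters remain evenly split.* Suppose that an ordinary $v\in P_j$ is about to rise at a time before $T$. By (4.3), fewer than $\sqrt\delta\,n$ corrections have increased $U_v$. This has two consequences.

First, every class with label $+$ that is not joined to $v$ still has a low vertex. Take the one whose pattern is the union of the clusters $P_i$ with $i\ne j$ and $x(P_i)>0$. Its low vertices have field $H-x(P_j)+\sum_{i\ne j}|x(P_i)|+1$, whereas

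$$h_v\le g_v-x(P_j)+(1-\kappa)\sum_{i\ne j}|x(P_i)|+9\delta n. \tag{4.4}$$

Since $U_v\ge-O(\delta n)$, inequality (1.5) gives

$$\sum_{i\ne j}|x(P_i)|=O(\delta n). \tag{4.5}$$

Second, fewer than $\sqrt\delta\,n$ core vertices have fallen, because all of them are neighbors of $v$. Thus $N^\downarrow\le\zeta/100+\sqrt\delta\,n$, and by (4.1) and (4.2), $N^\uparrow\le\zeta/50$. The class $Z(B,+)$ therefore still has a low vertex, whose field is $H+x(B)+1$. Comparing this with (4.4), and using (4.5), gives $x(P_j)\le O(\delta n)$.

The same argument, with the signs of $x$ and of the labels on $Z$ reversed, shows that an ordinary vertex of $P_j$ can fall only if $x(P_j)\ge-O(\delta n)$. There are at most $\delta n$ other moves in $B$. Hence, up to and including time $T$,

$$m=O(\delta n),\qquad |N^\uparrow-N^\downarrow|=O(\delta n). \tag{4.6}$$

*The sets $P_j^\pm$ remain evenly split until time $\tau$.* Suppose that an ordinary $v\in P_j^+$ is about to rise at a time before $\min(\tau,T)$. Compare it with a low vertex of $Z(P_j^+,+)$, whose field is $H+2x(P_j^+)-x(B)+1$. By (4.6) this gives $x(P_j^+)\le O(\delta n)$. For a fall, comparison with a high vertex of $Z(P_j^+,-)$ gives $x(P_j^+)\ge-O(\delta n)$. Together with (4.6), this proves the bound in (2) up to time $\min(\tau,T)$. So (4.1) has not failed by that time, and by (1) we have $\tau<T$.

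*After time $\tau$ the set $B$ is almost frozen.* Let $v,v'\in P_j$. At time $\tau$, (2.2) gives $|g_v-g_{v'}|\le4\max(N^\uparrow,N^\downarrow)+O(\delta n)$. Since $H\ge2(N^\uparrow+N^\downarrow)$, we obtain from (4.6)

$$U_v+U'_{v'}=2H-(g_v-g_{v'})\ge4\min(N^\uparrow,N^\downarrow)-O(\delta n)\ge\sqrt\delta\,n.$$

Consequently, either $U_v\ge\sqrt\delta\,n/2$ for all $v\in P_j$, or $U'_v\ge\sqrt\delta\,n/2$ for all $v\in P_j$. These quantities do not decrease. By (4.3), the ordinary vertices of $P_j$ move in only one direction between $\tau$ and $T$. By (4.6), only $O(\delta n)$ of them can move. This proves (3) and completes (2).

It follows that (4.1) still holds at time $T$, so one side has run out of misplaced vertices of $Z$. Each side began with $\zeta/4+O(\delta n)$ of them. Now (4) follows from (4.6). □

**Lemma 4.2 :** At time $T$ of a typical first pass, for each $j$, the four numbers of unlocked low and unlocked high vertices in $P_j^+$ and $P_j^-$ differ from one another by $O(\sqrt\delta\,n)$.

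**Proof :** Reflection affects neither this statement nor parts (1)-(3) of Lemma 4.1, so we work with the original pass.

Suppose that a vertex of $Y_j$ rises in one of the first $\tau$ steps. Compare it in (1.5) with vertices of the same label and patterns $\emptyset$ and $P_j$. This gives $x(P_j^+)\ge-2$ and $x(P_j^-)\le2$. Thus $s_j\ge-4$ before the step, and $s_j\ge-6$ after it. Likewise, $s_j\le6$ after a vertex of $Y_j$ falls.

The sign $\omega_j$ can increase only when a vertex of $Y_j$ rises, and decrease only when one falls. Summation by parts therefore gives

$$\begin{aligned}\sum_{i<\tau}\omega_j(i)\big(s_j(i+1)-s_j(i)\big)&\le|s_j(0)|+|s_j(\tau)|-\sum_{0<i<\tau}\big(\omega_j(i)-\omega_j(i-1)\big)s_j(i)\\&\le O(\delta n)+12N(\tau).\end{aligned}$$

By (3.1), both $y(M_j^\uparrow(\tau))$ and $y(M_j^\downarrow(\tau))$ are $O(\sqrt\delta\,n)$. By Lemma 4.1(2), the sizes of these two sets differ by $O(\delta n)$. So by time $\tau$ the four groups have lost equally many vertices, up to $O(\sqrt\delta\,n)$. Each began with $|P_j|/4+O(\delta n)$ vertices, and each loses $O(\delta n)$ more by time $T$. □

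The next lemma applies to every pass. It shows that once $Z$ has settled, the rising and the falling vertices run through the clusters in the same order and at the same speed.

**Lemma 4.3 :** There is a constant $c_1>0$, depending only on $\kappa$ and $k$, for which the following holds. Let $\delta n\le r\le c_1n$. Suppose that at some time of a pass,

* at most $r$ vertices of $Z$ are misplaced, and $m\le r$;
* for every $j$ and sign $\ell$, the number of unlocked low vertices in $P_j^{\ell}$ is within $r$ of the number of unlocked high vertices in $P_j^{-\ell}$.

Then:

(1) $m=O(r)$ for the rest of the pass.

(2) At each later time, either at most $r$ vertices of $Z$ are misplaced, or only $O(r)$ vertices of $B$ are unlocked.

(3) If the given time is the beginning of the pass, then the pass visits a bisection that differs from $y$ in $O(r)$ coordinates.

**Proof :** Take $c_1$ so small that $r\le w/10$. Follow the pass for as long as $m\le w/10$ and both sides contain an unlocked ordinary vertex. Call this period the *sweep*.

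Consider a step of the sweep at which at most $r$ vertices of $Z$ are misplaced. By (2.1b) and (2.3), each ordinary vertex satisfies

$$|h_v-f_v|\le2r+m+9\delta n\le w/2. \tag{4.7}$$

By (2.1a) and Lemma 2.4, each $z\in Z$ satisfies $y_zh_z\ge\zeta/2$. Hence (1.5) forbids moving a correctly placed vertex of $Z$. By induction, at most $r$ vertices of $Z$ are misplaced throughout the sweep, and at most $r$ of them move.

Distinct values of $f$ differ by at least $2w$. By (4.7) and (1.5), the ordinary rising vertices and the ordinary falling vertices are therefore taken in the respective orders

$$P_k^+,\dots,P_1^+,P_1^-,\dots,P_k^-\qquad\text{and}\qquad P_k^-,\dots,P_1^-,P_1^+,\dots,P_k^+.$$

In each list, the available ordinary vertices of one set are used up before the next set is touched. Corresponding entries of the two lists have equally many available vertices, up to $O(r)$. After $i$ steps, each list has supplied $i-O(r)$ vertices. So at every time in the sweep, the number of rises from $P_j^\ell$ is within $O(r)$ of the number of falls from $P_j^{-\ell}$.

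Thus $m=O(r)$ up to and including the end of the sweep. For small $c_1$ this is less than $w/10$. The sweep therefore ends because one list is exhausted, and the other list then has $O(r)$ vertices left. This proves (1) and (2).

For (3), let $q$ be the initial number of low vertices of $B$ with label $+$. The sweep lasts at least $q-O(r)$ steps. Stop after $q$ steps or at the end of the sweep, whichever comes first. Up to $O(r)$ exceptions, the vertices that have moved are those in the first $k$ entries of the two lists. These are the initially misplaced vertices of $B$. □

At the beginning of a pass, the second hypothesis of Lemma 4.3 follows from the first. Indeed, the two numbers then differ by $|\ell\,y(P_j)-x(P_j)|/2\le r$.

## 5. The Approximation Ratio of KL

**Theorem 5.1 :** For every $\epsilon>0$ there are $c>0$ and $n_0$ with the following property. Let $G$ be any graph on an even number $n\ge n_0$ of vertices, and fix a tie-breaking rule as in Section 1. Then there is a graph $G'$, obtained by adding and deleting at most $\epsilon n^2$ edges in total, such that with probability at least $1-e^{-cn}$, every bisection $x$ visited by KL on $G'$ from a random start satisfies

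$$cost(x)\ge UB(G')-\epsilon n^2. \tag{5.1}$$

**Proof :** We may assume $\epsilon<1$. Let $G'$ be the graph of Sections 2 and 3. Since $k\le K$, the number $\delta(k)$ is bounded below in terms of $\epsilon$. By Lemma 3.1, it suffices to prove (5.1) when the first pass is typical.

Let $x^0$ be the start, and let $x^p$ be the cheapest bisection chosen from pass $p$, if that pass takes place. By (1.3), $x^p$ maximizes $\Phi$ over the pass. We show that $m\le w/10$ throughout the run. Both $m$ and $\Phi$ are unchanged when $x$ is replaced by $-x$, so we may reflect any pass.

*The first pass.* By Lemmas 4.1 and 4.2, Lemma 4.3 applies at time $T$ with $r=O(\sqrt\delta\,n)$. Hence $m=O(\sqrt\delta\,n)$ throughout this pass.

Every bisection in the pass either has $O(\sqrt\delta\,n)$ misplaced vertices in $Z$, or has $|F|=O(\sqrt\delta\,n^2)$. Up to time $T$, the second alternative holds by Lemma 4.1(2). After time $T$ we use Lemma 4.3(2): if only $O(r)$ vertices of $B$ are unlocked, then $x$ agrees with $-x^0$ on all but $O(r)$ vertices of $B$, and $|F(x^0)|=O(\delta n^2)$.

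At time $T$ both alternatives hold, so (2.4) gives

$$\Phi(x^1)\ge\zeta^2-\zeta-O(\sqrt\delta\,n^2).$$

If $x^1$ satisfies the second alternative, apply (2.4) to whichever of $\pm x^1$ has $H\ge0$. This gives $\zeta d=O(\sqrt\delta\,n^2)$. In either case, one of $\pm x^1$ has only $O(\sqrt\delta\,n)$ misplaced vertices in $Z$.

*The second pass.* Lemma 4.3 now applies from the beginning of the pass. So $m=O(\sqrt\delta\,n)$ throughout, and the pass comes within $O(\sqrt\delta\,n)$ coordinates of $y$ or $-y$. Changing one coordinate changes $\Phi$ by at most $4n$. Hence, for a constant $\Lambda$ depending only on $\kappa$ and $k$, the following holds with $p=2$:

$$m(x^p)\le w/10,\qquad\Phi(x^p)\ge\Phi(y)-\Lambda\sqrt\delta\,n^2. \tag{5.2}$$

*The later passes.* We show that (5.2) persists with the same $\Lambda$, so that errors do not accumulate from pass to pass. Let $x$ have $m\le w/10$ and $H\ge0$, with $d$ misplaced vertices in $Z$ and $d'$ in $B$. Then

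$$F(x)\le F(y)-4wd',\qquad m^2\le\frac w{10}(2d'+k\delta n).$$

Applying (2.4) to $x$ and to $y$ yields

$$\Phi(x)\le\Phi(y)-w(d+d')+O(\delta n^2). \tag{5.3}$$

If $x^p$ satisfies (5.2), then by (5.3) one of $\pm x^p$ differs from $y$ in $O(\sqrt\delta\,n)$ coordinates. The implied constant does not depend on $p$. Lemma 4.3 then gives $m=O(\sqrt\delta\,n)\le w/10$ throughout the next pass. Since $\Phi(x^{p+1})\ge\Phi(x^p)$, condition (5.2) holds for $p+1$.

We have shown that every visited bisection has $m\le w/10$. By (2.4),

$$\Phi(x)\le\zeta^2+\frac{\zeta n}{50}+\frac{w^2}{100}+\delta^2n^2\le2\kappa n^2.$$

Let $W$ be the number of edges of $G'$. Then (1.3) gives $cost(x)\ge W/2-\kappa n^2/4$, while (1.1) gives $UB(G')\le W/2+n/4$. This establishes (5.1). □

Since $G$ is arbitrary, we may choose it to have the cheapest bisection that its density allows.

**Corollary 5.1 :** Let $0<\gamma<1$. Let $\alpha$ be any positive number if $\gamma\le1/2$, and any positive number less than $\gamma/(2\gamma-1)$ if $\gamma>1/2$. Fix a tie-breaking rule as in Section 1. There is a $c'>0$ such that, for every large even $n$, some graph on $n$ vertices of density at least $\gamma$ has the following property. With probability at least $1-e^{-c'n}$, the best of up to $e^{c'n}$ runs of KL from random starts costs more than $\alpha$ times the optimum.

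**Proof :** Take a small $\epsilon>0$, and put $\gamma'=\gamma+3\epsilon<1$. Divide the vertices into two halves. Form $G$ from $\lceil\gamma'n(n-1)/2\rceil$ edges, using pairs across the halves only after all pairs inside the halves have been used.

The graph $G'$ of Theorem 5.1 has density at least $\gamma$, so $UB(G')\ge\gamma n^2/4$. Its optimal cost is at most

$$\Big(\frac{\max(2\gamma'-1,\,0)}4+2\epsilon\Big)n^2.$$

With probability at least $1-e^{-cn/2}$, each of up to $e^{cn/2}$ runs returns a cost of at least $(\gamma/4-\epsilon)n^2$. As $\epsilon\to0$, the quotient of these two bounds tends to $\gamma/(2\gamma-1)$ if $\gamma>1/2$, and to infinity otherwise. □

The matching upper bound is (1.2), which holds for every single run. For example, at density $0.9$ the worst-case excess over the optimum tends to $12.5\%$, and at density $2/3$ the worst-case ratio tends to $2$. These limits are the same for one random start as for $e^{o(n)}$ random starts. At density $1/2$, a graph that is almost two disjoint cliques can lead KL to cut almost half of its edges.

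## 6. Conclusions

We showed that the graphs on which KL fails from almost every start come within $\epsilon n^2$ edge changes of every large graph. Thus any guarantee for KL with $e^{o(n)}$ random restarts that is substantially better than the average cost must rest on a hypothesis that such changes can destroy. As a consequence, the ratio obtained by Saab and Rao from 1-optimality alone is asymptotically exact for the full algorithm, and their threshold of density $1/2$ cannot be lowered.

The theorem concerns KL with complete passes and exact selection of the best pair. Its error term is $\epsilon n^2$, so it says nothing about the behavior of KL on sparse graphs. Its constants come from a regularity lemma and are too weak to predict behavior at practical sizes. It remains open whether $n^{2-\beta}$ edge changes, for some fixed $\beta>0$, always suffice to defeat polynomially many restarts.
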